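\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sy}{\mathbb S}
\newcommand{\W}{\mathcal W}
\newcommand{\Fe}{\mathcal F}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Worst-case error bounds and augmented Lagrangian rates for affine semidefinite complementarity constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
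\maketitle

\begin{abstract}
We study programs with semidefinite cone complementarity constraints (SDCMPCC) whose constraint mappings are affine, without assuming a constraint qualification. Near a feasible point, the distance to the feasible set is bounded by a multiple of a power $1/\ell$ of the residual. We prove that the worst value of $\ell$ is $2^{\Theta(\kappa)}$, where $\kappa$ is the product of the nullities of the two complementary matrices. For matrices of order $m$ this gives $2^{\Theta(m^2)}$, compared with $1$ for vector complementarity and $2^{m-1}$ for linear matrix inequalities. We deduce a rate of approach to the feasible set for the slack augmented Lagrangian method near feasible accumulation points. When the subproblems are tested with limiting normals, strictly complementary instances show that this rate is optimal up to the constant in $2^{\Theta(\kappa)}$. The exponent $2^{\Theta(m^2)}$ already occurs in linear bilevel semidefinite programs with one leader variable. Finally, feasibility can be decided in time $2^{O(m^2)}$ times a polynomial in the input length, and this is optimal under the exponential time hypothesis.
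\end{abstract}

\noindent{\bf Keywords:} Semidefinite Programming, Complementarity Constraints, Error Bounds, Augmented Lagrangian Methods

\section{Introduction}

Mathematical programs with complementarity constraints (MPCC) model hierarchical decisions and equilibria, and they violate the usual constraint qualifications (CQ) by construction~\cite{luo}. When the constraint mappings are affine, much of this difficulty disappears. A system with $m$ complementary pairs is then a union of $2^m$ polyhedra, and the distance to it is locally bounded by a multiple of the residual~\cite{robinson}. Hence an almost feasible iterate is correspondingly close to a feasible point, whether or not a CQ holds.

The matrix version of the problem, SDCMPCC, covers rank constraints and bilevel programs with a semidefinite lower level. Its stationarity theory goes back to Yan and Fukushima~\cite{yan} and Ding, Sun, and Ye~\cite{dsy}. Santos, Costa, Krulikovski, and Geremia~\cite{santos} recently used the spectral decomposition at a feasible point to transfer the tightened problem and the sequential optimality conditions of MPCC to this setting. They studied an augmented Lagrangian method that keeps complementarity in the subproblems through slack matrices. Hou, Peng, and Ding~\cite{hou}, building on~\cite{jia}, gave an implementable method of this kind based on limiting normals. In the absence of a CQ, these results describe the accumulation points. They do not say how far an iterate with a small residual can be from the feasible set, or how quickly this distance decreases.

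Both questions depend on the exponent $\ell$ in an error bound of the form $\mathrm{distance}=O(\mathrm{residual}^{1/\ell})$. For a linear matrix inequality (LMI) of order $m$, Sturm~\cite{sturm} proved that the worst exponent is $2^{m-1}$. We know of no corresponding result for semidefinite complementarity. The general bound of Basu and Mohammad-Nezhad~\cite{bmn} for polynomial semidefinite systems has exponent $m^{O(m^4)}$ when the degree is fixed. Writing both matrices as squares and applying the gradient inequality of D'Acunto and Kurdyka~\cite{dk} lowers this to $2^{O(m^2)}$ for affine data. For rank-constrained affine sets, an explicit dimension-dependent exponent is due to Chen, Sun, and Zhang~\cite{csz}. On the other side, the examples known to us have exponents of size $2^{O(m)}$. This is also what one would expect if a matrix constraint behaved like $m$ pairs of eigenvalues. We show that it does not, and we identify the quantity that governs the exponent.

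\medskip
\textbf{Main contributions of this work} (the constraint mappings are affine throughout):
\begin{enumerate}
\item Let $\kappa$ be the product of the nullities of the two matrices at a feasible point. We prove an error bound with $\ell=2^{O(\kappa)}$, independently of the number of variables. For every spectral partition with $\kappa\ge16$, we construct data with entries in $\{0,\pm1\}$ for which $\ell\ge2^{\kappa/150}$ (Theorem~\ref{thm:main}).
\item Along any subsequence of the augmented Lagrangian method that converges to a feasible point of the slack formulation, the distance to the feasible set is $O(\rho_k^{-1/(3\ell)})$, where $\rho_k$ is the penalty parameter and $\ell=2^{O(\kappa)}$. This holds for the subproblem test of~\cite{santos}, under their Assumption~6.1, and for the limiting normal test of~\cite{jia,hou}. For the latter test we prove a lower bound of the same form on strictly complementary instances, valid for every such subsequence (Theorems~\ref{thm:almup} and~\ref{thm:almlow}).
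\item Monotone systems have $\ell=2^{O(m)}$, but a linear bilevel semidefinite program with one leader variable and one coupling equation can have $\ell=2^{\Omega(m^2)}$ (Theorem~\ref{thm:bilevel}). For affine constraints on $m\times m$ matrices of rank at most $r\le m/2$, the worst exponent is $2^{\Theta(rm)}$ (Theorem~\ref{thm:rank}).
\item The largest possible number of components of the feasible set is $2^{\Theta(m^2)}$. Under the exponential time hypothesis, the optimal dependence on $m$ of the time needed to decide feasibility is also $2^{\Theta(m^2)}$ (Theorem~\ref{thm:global}).
\end{enumerate}

The lower bounds come from the off-diagonal block of the complementarity equation, which contains a matrix product. We arrange the factors as in Strassen's degeneration of matrix multiplication to independent scalar products~\cite{strassen}. With a suitable ordering of the variables, the unwanted terms do not disturb the classical chain of repeated squarings~\cite{solerno,kollar}. The upper bound uses quantifier elimination as in~\cite{solerno,bmn}, after a reduction that removes all but $O(\kappa)$ variables.

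\subsection{Structure of the Paper}
Section~\ref{sec:eb} defines the exponent, treats the monotone case, and states the main theorem. Its two halves are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:alm} deals with the augmented Lagrangian method. Section~\ref{sec:further} covers bilevel programs, rank constraints, and global complexity, and Section~\ref{sec:concl} contains closing remarks. Appendix~\ref{app} proves the {\L}ojasiewicz inequality used for the upper bound.

\subsection{Notation}
We write $\Sy^m$ for the real symmetric matrices of order $m$, and $\Sy^m_+$, $\Sy^m_-$ for the two semidefinite cones. Matrices and tuples of matrices carry the Frobenius inner product and norm, and $\|\cdot\|_2$ is the spectral norm. The derivative of a mapping $\pi$ is $D\pi$, with adjoint $D\pi^*$. For $T\in\R^{r\times s}$ we put
\[
J_T:=\begin{pmatrix}I_r\\T^\top\end{pmatrix},\qquad K_T:=\begin{pmatrix}-T\\I_s\end{pmatrix}.
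\]
The column spaces of $J_T$ and $K_T$ are orthogonal complements of each other. The constants implied in $2^{O(\cdot)}$, $2^{\Omega(\cdot)}$, and $2^{\Theta(\cdot)}$ are absolute, as are $c_0$ and $c_1$. All other implied constants, and positive constants denoted by $c$, may depend on the instance and on the sequence under consideration.

\section{Error Bounds for Semidefinite Complementarity Constraints}\label{sec:eb}

Let $f\colon\R^n\to\R$ be continuously differentiable, let $G,H\colon\R^n\to\Sy^m$ be affine, and put $F:=(G,H)$. With the sign convention of~\cite{santos}, our problem is
\begin{equation}\label{P}\tag{SDCMPCC}
\mathop{\rm minimize}_{x\in\R^n}\ f(x)\quad\text{subject to}\quad F(x)\in\W:=\{(W_G,W_H)\in\Sy^m_+\times\Sy^m_-:\langle W_G,W_H\rangle\ge0\}.
\end{equation}
Every pair in $\W$ satisfies $W_GW_H=0$. Additional affine equations are covered by letting $x$ parametrize their solution set. We denote the feasible set by $\Fe$ and put $\res(x):=\dist(F(x),\W)$.

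\begin{definition}\label{def:exp}
An \emph{error bound with exponent $\ell\ge1$} holds at $\bar x\in\Fe$ if
\[
\dist(x,\Fe)=O\big(\res(x)^{1/\ell}\big)\quad\text{for all $x$ in a neighborhood of $\bar x$.}
\]
The infimum of these exponents is denoted by $\ell(\bar x)$.
\end{definition}

For convex systems we have Sturm's theorem~\cite{sturm}: if $\mathcal S$ is affine with values in $\Sy^h$ and the LMI $\mathcal S(y)\succeq0$ is solvable, then on bounded sets the distance from $y$ to its solution set is $O(\dist(\mathcal S(y),\Sy^h_+)^{1/2^{h-1}})$. The next statement is a direct consequence. We record it for comparison, since it applies to the KKT system of a linear semidefinite program.

\begin{proposition}\label{prop:mono}
Suppose that the system is monotone, that is, $\langle DG\,d,DH\,d\rangle\le0$ for all $d\in\R^n$. Then $\ell(\bar x)\le2^{4m}$ at every $\bar x\in\Fe$.
\end{proposition}

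\begin{proof}
The function $-\langle G(x),H(x)\rangle$ is a convex quadratic. Its quadratic part vanishes on $\ker DG$, so it has rank at most $m^2$. Hence the function equals $\|E(x)\|^2+l(x)$ with $E\colon\R^n\to\R^{m\times m}$ linear and $l$ affine. Thus $\Fe$ is the projection of the solution set of
\[
G(x)\succeq0,\qquad -H(x)\succeq0,\qquad\begin{pmatrix}I&E(x)\\E(x)^\top&T\end{pmatrix}\succeq0,\qquad-\tr T-l(x)\ge0,
\]
an LMI of order $4m+1$ in $(x,T)$. For $x$ near $\bar x$, the point $(x,E(x)^\top E(x))$ violates it by $O(\res(x))$, because the inner product is locally Lipschitz and vanishes on $\W$. Now apply Sturm's theorem.
\end{proof}

At a feasible point $\bar x$, the matrices $G(\bar x)$ and $H(\bar x)$ have a common orthonormal eigenbasis. Let $\alpha$, $\beta$, and $\gamma$ index the positive, zero, and negative eigenvalues of $G(\bar x)+H(\bar x)$. Strict complementarity means that $\beta=\emptyset$. Define
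\[
\kappa:=(|\alpha|+|\beta|)(|\beta|+|\gamma|)=\dim\ker H(\bar x)\cdot\dim\ker G(\bar x).
\]
This is the number of entries in the block with rows $\alpha\cup\beta$ and columns $\beta\cup\gamma$. The tightened problem of~\cite{santos} sets this block to zero in both matrices. Our main result says that its size determines the worst exponent.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ for which the following statements hold.
\begin{enumerate}[(i)]
\item For all $n$ and $m$, all affine $G,H$, and every $\bar x\in\Fe$, an error bound with exponent $2^{c_0\kappa}$ holds at $\bar x$.
\item Let $|\alpha|,|\beta|,|\gamma|$ be prescribed, with $\kappa\ge16$. There are affine $G,H$ with coefficients in $\{0,\pm1\}$ such that $\bar x=0$ is feasible, has a partition of these sizes, and satisfies $\ell(0)\ge2^{\kappa/150}$. If $\beta=\emptyset$, then moreover $\Fe=\{0\}$.
\item For every $m\ge3$ there are such data of order $m$ with $\beta=\emptyset$, $\Fe=\{0\}$, and $\ell(0)\ge2^{\lfloor(m+1)/4\rfloor^2}$.
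\end{enumerate}
\end{theorem}

Since $\kappa\le m^2$, the worst exponent in order $m$ is $2^{\Theta(m^2)}$. By (iii), no biactive eigenvalue is needed to reach this order.

\section{Spectral Decomposition and the Upper Bound}\label{sec:upper}

The dimension of $\W$ is of order $m^2$, which can be much larger than $\kappa$. We will see that only $O(\kappa)$ coordinates enter nonlinearly, and that only $O(\kappa)$ equations contain products of these with the other coordinates. The following inequality exploits this structure. It is proved in Appendix~\ref{app}.

\begin{theorem}\label{thm:loj}
There is an absolute constant $c_1$ with the following property. Let $h\ge0$ and
\[
\Phi(u,y)=\|Ly-v(u)\|^2+\|M(u)y-w(u)\|^2,\qquad(u,y)\in\R^h\times\R^d,
\]
where $L$ is a constant matrix with any number of rows, $M(u)$ has $h$ rows, and the entries of $M,v,w$ are polynomials of degree at most $6$. Suppose that $\Phi(0)=0$, and put $\ell=2^{c_1h}$. Then, for $z=(u,y)$ near $0$,
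\[
\Phi(z)^{1-1/(2\ell)}=O(\|\nabla\Phi(z)\|),\qquad\dist(z,\Phi^{-1}(0))=O\big(\Phi(z)^{1/(2\ell)}\big).
\]
\end{theorem}

We set $c_0:=3c_1$ and apply this to the slack formulation of~\eqref{P}.

\begin{proposition}\label{prop:chart}
Let $\bar x\in\Fe$ and $\ell=2^{c_0\kappa}$. Let $(x^k,W^k)\to(\bar x,F(\bar x))$ with $W^k\in\W$, and put $\Delta^k:=W^k-F(x^k)$. After passing to a subsequence, there are a polynomial mapping $\pi$ that sends a neighborhood of $0$ into $\W$, and points $\zeta^k\to0$ with $\pi(\zeta^k)=W^k$, such that
\begin{align}
\dist(x^k,\Fe)&=O\big(\|\Delta^k\|^{1/\ell}\big),\label{eq:dist}\\
\|\Delta^k\|^{2-1/\ell}&=O\big(\|DF^*\Delta^k\|+\|D\pi(\zeta^k)^*\Delta^k\|\big).\label{eq:grad}
\end{align}
\end{proposition}

\begin{proof}
Orthogonal changes of basis and the exchange $(W_G,W_H)\mapsto(-W_H,-W_G)$ are isometries that preserve $\W$. Hence we may assume that $|\alpha|\le|\gamma|$ and that $-H(\bar x)=\diag(0_p,\bar Q)$, where $p=|\alpha|+|\beta|$ and $\bar Q\succ0$ has order $g=|\gamma|$. Then $p^2\le\kappa$ and $pg\le\kappa$.

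Let $(X,-Y)\in\W$ be close to $F(\bar x)$. The trailing $g\times g$ block $Q$ of $Y$ is positive definite. Put $T:=-Y_{12}Q^{-1}\in\R^{p\times g}$, and let $Y'\in\Sy^p_+$ be the Schur complement of $Q$. Then $Y=\diag(Y',0)+K_TQK_T^\top$. Both summands are positive semidefinite, so both are orthogonal to $X$. In particular $XK_T=0$. Writing $X'$ for the leading $p\times p$ block of $X$, we obtain
\begin{equation}\label{eq:red}
X=J_TX'J_T^\top,\qquad Y=\diag(Y',0)+K_TQK_T^\top,\qquad X',Y'\succeq0,\quad X'Y'=0.
\end{equation}
Conversely, \eqref{eq:red} defines a pair $(X,-Y)\in\W$ whenever $Q\succ0$.

Apply this to $W^k$. Then $T_k\to0$, $Q_k\to\bar Q$, and $X'_k,Y'_k$ converge. Pass to a subsequence on which $X'_k$ has constant rank $j$ and its range converges in the Grassmannian. Let the first $j$ columns of an orthogonal matrix $Z$ span the limit. For large $k$, the range of $X'_k$ is the column space of $ZJ_{T'_k}$, where $T'_k\in\R^{j\times(p-j)}$ tends to $0$, and the range of $Y'_k$ lies in the column space of $ZK_{T'_k}$. Therefore $X'_k$ and $Y'_k$ have the form
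\begin{equation}\label{eq:inner}
X'=ZJ_{T'}E_1^2J_{T'}^\top Z^\top,\qquad Y'=ZK_{T'}E_2^2K_{T'}^\top Z^\top,\qquad E_1\in\Sy^j,\quad E_2\in\Sy^{p-j}.
\end{equation}
Here we take for $E_{1,k}$ and $E_{2,k}$ the positive semidefinite square roots of the leading block of $Z^\top X'_kZ$ and of the trailing block of $Z^\top Y'_kZ$. They converge, say to $\bar E_1$ and $\bar E_2$.

Put $u:=(T,T',E_1-\bar E_1,E_2-\bar E_2)$ and $\zeta:=(u,Q-\bar Q)$. Define $\pi(\zeta):=(X,-Y)$ by \eqref{eq:red} and \eqref{eq:inner}. This mapping takes values in $\W$ near $0$, and $\pi(\zeta^k)=W^k$ with $\zeta^k\to0$. The vector $u$ has at most $pg+p^2\le2\kappa$ coordinates. Consider
\[
\Phi(u,y):=\|\pi(\zeta)-F(x)\|^2,\qquad y:=(x-\bar x,\,Q-\bar Q).
\]
Each entry of $X-G(x)$, and each entry of the trailing $g\times g$ block of $-Y-H(x)$, is a linear function of $y$ plus a polynomial in $u$ of degree at most $6$. The other $p^2+2pg\le3\kappa$ entries are affine in $y$, and their coefficients are polynomials in $u$ of degree at most $4$. After adding dummy variables and zero rows, Theorem~\ref{thm:loj} applies with $h=3\kappa$. Its first estimate is \eqref{eq:grad}. Its second estimate gives \eqref{eq:dist}, because every zero of $\Phi$ near the origin yields a feasible $x$.
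\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $\ell=2^{c_0\kappa}$. If the bound fails, there are $x^k\to\bar x$ with $\dist(x^k,\Fe)>k\res(x^k)^{1/\ell}$. Let $W^k$ be a point of $\W$ nearest to $F(x^k)$. Then $W^k\to F(\bar x)$, and \eqref{eq:dist} gives a contradiction.
\end{proof}

\section{Matrix Multiplication and the Lower Bound}\label{sec:lower}

We first fit a long chain of squarings into one matrix product, and then fit the product into one complementarity constraint.

\subsection{Triangular Quadratic Mappings}

\begin{definition}
A mapping $q\colon\R^N\to\R^N$ is \emph{triangular} if, for each $\nu$, the difference $q_\nu(\xi)-\xi_\nu^2$ is a linear combination of monomials $\xi_i\xi_j$ with $\max\{i,j\}>\nu$.
\end{definition}

\begin{lemma}\label{lem:chain}
Let $q$ be triangular and $\sigma\in\R^N$. With $\xi_{N+1}:=0$, consider the system
\begin{equation}\label{eq:chain}
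q_\nu(\xi)=\sigma_\nu\xi_{\nu+1},\qquad\nu=1,\dots,N.
\end{equation}
\begin{enumerate}[(i)]
\item Its only solution is $\xi=0$.
\item If all $\sigma_\nu$ are nonzero, there is an analytic curve $\hat\xi(t)$, defined near $t=0$, with $\hat\xi(0)=0$ and $\hat\xi_1(t)=t$, which satisfies the first $N-1$ equations and $q_N(\hat\xi(t))=O(|t|^{2^N})$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\xi_j=0$ for all $j>\nu$, then equation $\nu$ reads $\xi_\nu^2=0$. Downward induction proves (i).

At the origin, the Jacobian of the first $N-1$ equations with respect to $\xi_2,\dots,\xi_N$ is diagonal and nonsingular. The implicit function theorem therefore provides $\hat\xi$. Put $\mu_\nu:=\max_{j\ge\nu}|\hat\xi_j(t)|$, so that $\mu_1=O(|t|)$. For $\nu\le j<N$, triangularity gives
\[
|\sigma_j\hat\xi_{j+1}|=|q_j(\hat\xi)|\le\mu_\nu^2+O(\mu_1\mu_{\nu+1}).
\]
Maximizing over $j$ yields $\mu_{\nu+1}=O(\mu_\nu^2)+O(\mu_1\mu_{\nu+1})$. For small $t$ the last term can be absorbed on the left, and hence $\mu_{\nu+1}=O(\mu_\nu^2)$. It follows that $q_N(\hat\xi)=\mu_N^2=O(|t|^{2^N})$.
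\end{proof}

Let $a,b\ge1$ and $N=ab$. Take variables $\xi_{il}$ for $1\le i\le a$ and $1\le l\le b$, and put $\xi_{il}:=0$ for all other pairs of integers. Using the index pattern of~\cite{strassen}, define $A(\xi)\in\R^{a\times(a+b-1)}$ and $B(\xi)\in\R^{(a+b-1)\times b}$ by
\begin{equation}\label{eq:AB}
A_{ij}:=\xi_{i,j-i},\qquad B_{jl}:=\xi_{j-l,l},\qquad j=2,\dots,a+b.
\end{equation}
Each variable occurs once in $A$ and once in $B$. Number the pairs $(i,l)$ by $\nu=1,\dots,N$ in order of nondecreasing $i-l$, breaking ties arbitrarily. We use this numbering both for the variables and for the entries of $a\times b$ matrices.

\begin{lemma}\label{lem:tri}
The mapping $q(\xi):=A(\xi)B(\xi)$ is triangular.
\end{lemma}

\begin{proof}
Substituting $j=i+l+d$ gives
\[
q_{il}(\xi)=\xi_{il}^2+\sum_{d\ne0}\xi_{i,l+d}\,\xi_{i+d,l}.
\]
The two factors of a summand have index differences $i-l-d$ and $i-l+d$. One of these exceeds $i-l$, so that factor comes later than $\xi_{il}$.
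\end{proof}

\begin{example}
For $a=b=2$, put $(\xi_1,\xi_2,\xi_3,\xi_4)=(\xi_{12},\xi_{11},\xi_{22},\xi_{21})$. Then
\[
AB=\begin{pmatrix}\xi_2&\xi_1&0\\0&\xi_4&\xi_3\end{pmatrix}\begin{pmatrix}\xi_2&0\\\xi_4&\xi_1\\0&\xi_3\end{pmatrix}
=\begin{pmatrix}\xi_2^2+\xi_1\xi_4&\xi_1^2\\\xi_4^2&\xi_3^2+\xi_1\xi_4\end{pmatrix}.
\]
Along $\xi=(t,t^2,t^4,t^8)$, the cross term $\xi_1\xi_4=t^9$ has higher order than the squares to which it is added.
\end{example}

\subsection{The Worst-Case Systems}

\begin{lemma}\label{lem:block}
Let $m=r+s$, $P,S\in\Sy^r$, $Q,R\in\Sy^s$, and $U,V\in\R^{r\times s}$. Consider
\[
W=\left(\begin{pmatrix}P&U\\U^\top&R\end{pmatrix},\begin{pmatrix}-S&V\\V^\top&-Q\end{pmatrix}\right).
\]
If $W\in\W$, then $PV=UQ$. If $P,Q\succ0$, then $W\in\W$ if and only if
\begin{equation}\label{eq:man}
W=\pi_0(P,T,Q):=\big(J_TPJ_T^\top,\,-K_TQK_T^\top\big)
\end{equation}
for some $T\in\R^{r\times s}$, that is, $U=PT$, $V=TQ$, $R=T^\top PT$, and $S=TQT^\top$.
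\end{lemma}

\begin{proof}
Three blocks of the equation $W_GW_H=0$ read $PV=UQ$, $PS=UV^\top$, and $RQ=U^\top V$. If $P,Q\succ0$, they give the stated formulas with $T=P^{-1}U=VQ^{-1}$. The converse follows from $J_T^\top K_T=0$.
\end{proof}

\begin{example}\label{ex:main}
Let $|\alpha|,|\beta|,|\gamma|$ be given, with sum $m$. Choose integers $r,s,a,b\ge1$ with
\begin{equation}\label{eq:sizes}
r+s=m,\qquad r\ge|\alpha|,\qquad s\ge|\gamma|,\qquad a\le r,\qquad a+2b-1\le s.
\end{equation}
Let $\omega$ be a scalar variable. Let $D_1\in\Sy^r$ and $D_2\in\Sy^s$ be diagonal, with respectively $|\alpha|$ and $|\gamma|$ diagonal entries equal to $1$, and all other diagonal entries equal to $\omega$. Let $C(\xi)$ be the $a\times b$ matrix whose $\nu$th entry is $\xi_{\nu+1}$, where $N=ab$ and $\xi_{N+1}=0$. Split $r$ as $(a,\,r-a)$ and $s$ as $(a+b-1,\,b,\,s-a-2b+1)$, and put
\[
U=\begin{pmatrix}A(\xi)&0&0\\0&0&0\end{pmatrix},\qquad
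V=\begin{pmatrix}\ast&C(\xi)&\ast\\ \ast&\ast&\ast\end{pmatrix},\qquad
Q=D_2+\begin{pmatrix}0&B(\xi)&0\\B(\xi)^\top&0&0\\0&0&0\end{pmatrix},
\]
\[
G(x)=\begin{pmatrix}D_1&U\\U^\top&R\end{pmatrix},\qquad H(x)=\begin{pmatrix}-S&V\\V^\top&-Q\end{pmatrix}.
\]
The vector $x$ consists of $\xi$, the starred entries, the independent entries of $R\in\Sy^s$ and $S\in\Sy^r$, and, if $\beta\ne\emptyset$, the variable $\omega$. All coefficients lie in $\{0,\pm1\}$. The origin is feasible and has a partition of the given sizes.
\end{example}

\begin{proposition}\label{prop:low}
In Example~\ref{ex:main} we have $\ell(0)\ge2^{ab}$. If $\beta=\emptyset$, then $\Fe=\{0\}$.
\end{proposition}

\begin{proof}
Every feasible point satisfies $D_1V=UQ$. In the block occupied by $C$, this is system \eqref{eq:chain} with $q=AB$ and $\sigma_\nu\in\{1,\omega\}$. By Lemmas~\ref{lem:chain} and~\ref{lem:tri}, $\xi=0$ on $\Fe$. If $\beta=\emptyset$, it follows that $D_1=I$, $Q=I$, and $U=0$, and Lemma~\ref{lem:block} gives $x=0$.

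If $\beta\neq\emptyset$, fix any $\omega>0$. Let $\hat\xi(t)$ be the curve of Lemma~\ref{lem:chain}(ii), and let $U(t),Q(t)$ be the corresponding matrices. For small $t$ we have $Q(t)\succ0$, so
\begin{equation}\label{eq:curve}
W(t):=\pi_0\big(D_1,\,D_1^{-1}U(t),\,Q(t)\big)\in\W.
\end{equation}
Define $x(t)$ by taking $\xi=\hat\xi(t)$ and copying $R$, $S$, and the starred entries from $W(t)$. Then $W(t)$ and $F(x(t))$ can differ only in the block occupied by $C$ and in its transpose. The $\nu$th entry of the difference there is $q_\nu(\hat\xi)/\sigma_\nu-\hat\xi_{\nu+1}$. Consequently,
\begin{equation}\label{eq:flat}
\res(x(t))\le\|W(t)-F(x(t))\|=O(|t|^{2^N}),\qquad\dist(x(t),\Fe)\ge|t|.
\end{equation}
The only possibly nonzero coordinate of $x(0)$ is $\omega$, which can be taken arbitrarily small. Thus every neighborhood of the origin contains such a curve for small $t$, and no error bound with exponent below $2^N$ holds on it.
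\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
For (ii), we may assume that $|\alpha|\le|\gamma|$ by exchanging the two matrices. Then $\kappa\ge16$ implies $|\beta|+|\gamma|\ge4$. Take $r=|\alpha|+\lceil|\beta|/2\rceil$ and $s=|\gamma|+\lfloor|\beta|/2\rfloor$. These satisfy
\[
1\le r\le s+1,\qquad s\ge2,\qquad r\ge\tfrac12(|\alpha|+|\beta|),\qquad s\ge\tfrac13(|\beta|+|\gamma|).
\]
Put $b=\lfloor(s+1)/3\rfloor\ge(s+1)/5$ and $a=\min\{r,b\}\ge r/5$. Then \eqref{eq:sizes} holds, and $ab\ge rs/25\ge\kappa/150$. For (iii), take $a=b=r=|\alpha|=\lfloor(m+1)/4\rfloor$ and $s=|\gamma|=m-r$. In both cases Proposition~\ref{prop:low} finishes the proof.
\end{proof}

\section{Convergence Rate of the Augmented Lagrangian Method}\label{sec:alm}

We now turn to the method of~\cite{santos}. For $W=(W_G,W_H)$ and $\bar\Lambda\in\Sy^m\times\Sy^m$, let
\[
\mathcal L_\rho(x,W,\bar\Lambda):=f(x)+\frac\rho2\Big\|W-F(x)+\frac{\bar\Lambda}\rho\Big\|^2.
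\]
The subproblems are solved approximately over $\R^n\times\W$. We consider two rules for the multiplier $\Xi^k$ of the constraint $W\in\W$.
\begin{itemize}
\item[(N)] $\Xi^k$ belongs to the limiting normal cone of $\W$ at $W^k$, that is, $(W^k,\Xi^k)$ is a limit of pairs $(W,\Xi)$ in which $\Xi$ is a regular normal to $\W$ at $W$.
\item[(K)] $\Xi^k=\theta^k-\mu_k(W_H^k,W_G^k)$, where $\theta^k=(\theta_G^k,\theta_H^k)\in\Sy^m_-\times\Sy^m_+$, $\mu_k\ge0$, and both $|\langle\theta^k_G,W^k_G\rangle|$ and $|\langle\theta_H^k,W_H^k\rangle|$ are at most $\varepsilon_k/(1+\mu_k)$.
\end{itemize}
Rule (N) is used in~\cite{jia,hou}, and every local minimizer of a subproblem meets it with tolerance zero. Rule (K) is Step~2 of~\cite{santos} combined with their Assumption~6.1. Multipliers of this form can miss normals to $\W$~\cite[Example~2.2]{hou}, and we do not claim that (K) can always be met.

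\begin{algorithm}[H]
\caption{Slack augmented Lagrangian method~\cite{santos,jia}}\label{alg}
\begin{enumerate}[label=Step \arabic*:,leftmargin=*]
\item Fix $\rho_1>0$, $\eta>1$, $\tau\in(0,1)$, tolerances $\varepsilon_k\to0$, a compact convex set $\mathcal B\subset\Sy^m\times\Sy^m$, and $\bar\Lambda^1\in\mathcal B$. Put $k=1$.
\item Find $(x^k,W^k)\in\R^n\times\W$ and $\Xi^k$ obeying the chosen rule such that
\[
\|\nabla_{(x,W)}\mathcal L_{\rho_k}(x^k,W^k,\bar\Lambda^k)+(0,\Xi^k)\|\le\varepsilon_k.
\]
\item Let $\Delta^k=W^k-F(x^k)$ and $\mathcal V^k=\max\{\|\Delta_G^k\|,\|\Delta_H^k\|\}$. Keep $\rho_{k+1}=\rho_k$ if $k>1$ and $\mathcal V^k\le\tau\mathcal V^{k-1}$, and take $\rho_{k+1}=\eta\rho_k$ otherwise.
\item Let $\Gamma^k=\bar\Lambda^k+\rho_k\Delta^k$, and let $\bar\Lambda^{k+1}$ be its projection onto $\mathcal B$. Increase $k$ by one and go to Step~2.
\end{enumerate}
\end{algorithm}

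Under either rule, Step~2 implies
\begin{equation}\label{eq:step}
\|\nabla f(x^k)-DF^*\Gamma^k\|\le\varepsilon_k,\qquad\|\Gamma^k+\Xi^k\|\le\varepsilon_k.
\end{equation}
If $\{\rho_k\}$ is bounded, then $\mathcal V^k=O(\tau^k)$, and Theorem~\ref{thm:main}(i) directly gives $\dist(x^k,\Fe)=O(\tau^{k/\ell})$ near a feasible accumulation point, with $\ell=2^{c_0\kappa}$. The next theorem gives a rate when the penalty parameter grows.

\begin{theorem}\label{thm:almup}
Let $G,H$ be affine, and let Algorithm~\ref{alg} use rule (N) or rule (K). Suppose that $(x^k,W^k)\to(\bar x,F(\bar x))$ along a subsequence, and put $\ell=2^{c_0\kappa}$, with $\kappa$ computed at the feasible point $\bar x$. Along this subsequence,
\[
\dist(x^k,\Fe)=O\big(\rho_k^{-1/(3\ell)}\big).
\]
Under rule (N), the bound improves to $O(\rho_k^{-1/(2\ell-1)})$.
\end{theorem}

\begin{proof}
It suffices to show that every subsequence of the given one has a further subsequence on which the bound holds. Under (N), we first replace $(W^k,\Xi^k)$ by a nearby pair in which $\Xi^k$ is a regular normal, and we redefine $\Delta^k$ and $\Gamma^k$ accordingly. This can be done so that $W^k$ moves by at most $1/k$ and \eqref{eq:step} holds with $\varepsilon_k+1/k$. The points $x^k$ are unchanged.

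Take $\pi$ and $\zeta^k$ from Proposition~\ref{prop:chart}, and put $v_k:=\|\Delta^k\|$. We may assume that $v_k\le1$. Since $\rho_k\Delta^k=\Gamma^k-\bar\Lambda^k$ and $\{\bar\Lambda^k\}$ is bounded, \eqref{eq:grad} and \eqref{eq:step} give
\begin{equation}\label{eq:key}
\rho_kv_k^{2-1/\ell}=O\big(1+\|D\pi(\zeta^k)^*\Xi^k\|\big).
\end{equation}
Under (N), we have $D\pi(\zeta^k)^*\Xi^k=0$, because $\pi$ maps a neighborhood of $\zeta^k$ into $\W$ and $\Xi^k$ is a regular normal. Hence $v_k^{1/\ell}=O(\rho_k^{-1/(2\ell-1)})$, and \eqref{eq:dist} proves the claim.

Now assume (K). Differentiating the identity $\langle\pi_G,\pi_H\rangle=0$ gives $D\pi(\zeta^k)^*(W_H^k,W_G^k)=0$. Therefore $D\pi(\zeta^k)^*\Xi^k=-\nabla\phi_k(\zeta^k)$, where $\phi_k:=-\langle\theta^k,\pi(\cdot)\rangle$. On a fixed ball around $0$, the function $\phi_k$ is nonnegative and its Hessian is $O(\|\theta^k\|)$. Taylor's formula in the direction $-\nabla\phi_k(\zeta^k)$ shows that, for some $s_0>0$ and all large $k$,
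\[
\|\nabla\phi_k(\zeta^k)\|\le\phi_k(\zeta^k)/s+O(s\|\theta^k\|),\qquad0<s\le s_0.
\]
Here $\phi_k(\zeta^k)\le2\varepsilon_k/(1+\mu_k)$, and \eqref{eq:step} gives $\|\theta^k\|=O((1+\mu_k)(1+\rho_kv_k))$. With $s=s_0(1+\mu_k)^{-1}(1+\rho_kv_k)^{-1/2}$ we obtain $\|\nabla\phi_k(\zeta^k)\|=O((1+\rho_kv_k)^{1/2})$. By \eqref{eq:key},
\[
\rho_k^2v_k^4=O(1+\rho_kv_k).
\]
If $\rho_kv_k\ge1$, this gives $\rho_kv_k^3=O(1)$. If $\rho_kv_k<1$, the same estimate is immediate. The result follows from \eqref{eq:dist}.
\end{proof}

A poor error bound does not by itself make an algorithm slow, since the iterates might avoid the curve \eqref{eq:curve}. We show that they cannot.

\begin{theorem}\label{thm:almlow}
Consider Example~\ref{ex:main} with $\beta=\emptyset$ and $f(x)=\frac12\|x\|^2-\xi_1$. Put $\ell=2^{ab}$, and let Algorithm~\ref{alg} use rule (N).
\begin{enumerate}[(i)]
\item The subproblems have global minimizers. If these are used, then $(x^k,W^k)\to(0,F(0))$.
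\item For any run, and any subsequence along which $(x^k,W^k)\to(0,F(0))$, there is $c>0$ such that
\[
\dist(x^k,\Fe)=\|x^k\|\ge c\,\rho_k^{-1/(2\ell-1)}
\]
for all large $k$ in the subsequence. Moreover, $\|\Gamma^k\|\to\infty$ along it.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The subproblem objective is coercive and $\W$ is closed, so minimizers exist. Comparison with $(0,F(0))$ shows that their values are bounded above. Hence $\{x^k\}$ and $\{\rho_k\|\Delta^k+\bar\Lambda^k/\rho_k\|^2\}$ are bounded. If $\rho_k\to\infty$, this gives $\Delta^k\to0$. Otherwise $\Delta^k\to0$ by Step~3. Every accumulation point of $\{x^k\}$ therefore lies in $\Fe=\{0\}$.

(ii) By Lemma~\ref{lem:block}, near $F(0)$ the set $\W$ is an analytic manifold parametrized by $\pi_0$. Introduce independent coordinates $z=(x,P',T,Q')$ and put
\[
\Psi(z):=\pi_0(I+P',T,I+Q')-F(x).
\]
Regard $f$ as a function of $z$. The iterates correspond to points $z^k\to0$. Normals to the manifold are orthogonal to the range of $D\pi_0$, so \eqref{eq:step} becomes
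\begin{equation}\label{eq:stat}
\nabla f(z^k)+D\Psi(z^k)^*\Gamma^k\to0,\qquad\Gamma^k=\bar\Lambda^k+\rho_k\Psi(z^k).
\end{equation}

We claim that $D\Psi(0)$ is injective on the hyperplane $\{\xi_1=0\}$. Indeed, the equation $D\Psi(0)z=0$ says that $P'=0$, $R=0$, $S=0$, $U=T=V$, and $Q'=Q-I$, where $U,V,Q$ are the matrices of Example~\ref{ex:main}. From $U=V$ we get $C(\xi)=0$, that is, $\xi_2=\dots=\xi_N=0$. If also $\xi_1=0$, then $z=0$.

The pair $(x(t),W(t))$ from the proof of Proposition~\ref{prop:low} defines an analytic curve $z(t)$ through $0$ whose $\xi_1$-coordinate is $t$. By \eqref{eq:flat} and analyticity,
\[
\Psi(z(t))=O(|t|^\ell),\qquad D\Psi(z(t))z'(t)=O(|t|^{\ell-1}).
\]
Write $z^k=z(t_k)+w^k$ with $t_k:=\xi_1^k$. Then $t_k\to0$ and $w^k\to0$, and $w^k$ lies in the hyperplane above. Hence, for large $k$,
\[
\|D\Psi(z^k)w^k\|\ge c\|w^k\|,\qquad\Psi(z^k)=D\Psi(z^k)w^k+O(\|w^k\|^2+|t_k|^\ell).
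\]
Taking the inner product of \eqref{eq:stat} with $w^k$ gives $\rho_k\langle\Psi(z^k),D\Psi(z^k)w^k\rangle=O(\|w^k\|)$. Combining these relations, we obtain
\begin{equation}\label{eq:w}
\|w^k\|=O(|t_k|^\ell+1/\rho_k),\qquad\|\Gamma^k\|=O(1+\rho_k|t_k|^\ell).
\end{equation}
Next, take the inner product of \eqref{eq:stat} with $z'(t_k)$. We have $\langle\nabla f(z^k),z'(t_k)\rangle\to-1$ and $D\Psi(z^k)z'(t_k)=O(|t_k|^{\ell-1}+\|w^k\|)$. Thus, for some $c>0$ and all large $k$,
\[
c\le\|\Gamma^k\|\big(|t_k|^{\ell-1}+\|w^k\|\big).
\]
In particular $\|\Gamma^k\|\to\infty$. By \eqref{eq:w}, the right-hand side is $o(1)+O(\rho_k|t_k|^{2\ell-1})$. Hence $\rho_k|t_k|^{2\ell-1}$ is bounded away from zero for large $k$. Since $\|x^k\|\ge|t_k|$, the proof is complete.
\end{proof}

\begin{remark}
In Theorem~\ref{thm:almlow} one can take $ab\ge\kappa/150$ for any strictly complementary partition with $\kappa\ge16$, or $ab=\lfloor(m+1)/4\rfloor^2$ for any $m\ge3$. Since $\rho_k\le\rho_1\eta^{k-1}$, a convergent run asymptotically spends, on average, at least $(2^{ab+1}-1)/\log_2\eta$ outer iterations on each binary digit of $x$. For $m=23$ and $\eta=10$, this exceeds $4\cdot10^{10}$.

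The tightened problem does not detect this behavior. At the origin it has only affine equations and inactive semidefinite constraints, so its KKT conditions hold. As $\beta=\emptyset$, the origin is both W- and C-stationary in the sense of~\cite{santos}.
\end{remark}

\section{Bilevel Programs, Rank Constraints, and Global Complexity}\label{sec:further}

\subsection{Bilevel Programs with One Leader Variable}

Let the leader choose $t\in\R$, and let the follower solve the linear semidefinite program
\begin{equation}\label{eq:lower}
\mathop{\rm minimize}_y\ \langle g_0+tg_1,y\rangle\quad\text{subject to}\quad\mathcal S(y)\succeq0.
\end{equation}
Suppose that the leader imposes one coupling equation $\langle g_2,y\rangle=0$. The KKT reformulation has the constraints
\begin{equation}\label{eq:kkt}
g_0+tg_1+D\mathcal S^*\Omega=0,\qquad\langle g_2,y\rangle=0,\qquad(\mathcal S(y),\Omega)\in\W.
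\end{equation}
We view this as an instance of \eqref{P} on the affine space $\mathcal A$ of triples $(t,y,\Omega)$ that satisfy the two equations. If $t$ is held fixed, the system is monotone and Proposition~\ref{prop:mono} applies. Letting this one variable move is enough to reach the worst case.

\begin{theorem}\label{thm:bilevel}
For each $a\ge1$ there is a strictly feasible program \eqref{eq:lower} of order $m=80a-20$, and a vector $g_2$, such that \eqref{eq:kkt} has a feasible point $\bar x$ with $\ell(\bar x)\ge2^{a^2}$.
\end{theorem}

\begin{proof}
Take $b=a$, $N=a^2$, and $h=4a-1$. The follower's variables include $u\in\R$ and $S\in\Sy^h$. Let $S_1,\dots,S_N$ be the entries of the upper right $a\times a$ block of $S$, numbered as in Section~\ref{sec:lower}. Put
\[
\xi:=(u,\,S_1/4,\dots,S_{N-1}/4),\qquad Z:=\begin{pmatrix}0&A(\xi)&0\\A(\xi)^\top&0&B(\xi)\\0&B(\xi)^\top&0\end{pmatrix}.
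\]
The upper right block of $Z^2$ is $q(\xi)$, and $\|Z\|^2=4\|\xi\|^2\le4u^2+\|S\|^2/8$. Hence $12\|S\|^2-24\|Z\|^2+96u^2$ is a positive semidefinite quadratic form in at most $h^2$ variables. Write it as $\|E\|^2$, where $E\in\R^{h\times h}$ is linear in $(u,S)$. Put
\[
M_1:=I-S+2Z,\qquad M_2:=I-S-2Z,\qquad M_3:=M_4:=I+S.
\]
Expansion gives $\sum_i\tr M_i^3=4h+12\|S\|^2+24\|Z\|^2-24\langle S,Z^2\rangle$, and therefore
\begin{equation}\label{eq:ident}
\|E\|^2+\sum_{i=1}^4\tr M_i^3=4h+96u^2+24\langle S,S-Z^2\rangle.
\end{equation}

With further variables $T_0,T_i,R_i\in\Sy^h$, let the follower minimize $\sum_{i=0}^4\tr T_i-192\,tu$ subject to
\[
\begin{pmatrix}I&Z\\Z&S\end{pmatrix}\succeq0,\quad
\begin{pmatrix}I&E\\E^\top&T_0\end{pmatrix}\succeq0,\quad
\begin{pmatrix}I&M_i\\M_i&R_i\end{pmatrix}\succeq0,\quad
\begin{pmatrix}M_i&R_i\\R_i&T_i\end{pmatrix}\succeq0\quad(i=1,\dots,4).
\]
This is an LMI of order $20h$. It holds strictly for $u=0$, $S=I/2$, $R_i=M_i^2+I$, and large $T_0,\dots,T_4$. The coupling equation is $S_N=0$.

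The last two constraints are a semidefinite representation of $\tr M_i^3$; see~\cite{fs} for general powers. Indeed, they give $M_i\succeq0$ and $R_i\succeq M_i^2$. Multiplying the last matrix by $(-M_i\ \ I)$ on the left and by its transpose on the right then gives
\[
\tr T_i\ge2\langle R_i,M_i\rangle-\tr M_i^3\ge\tr M_i^3.
\]
Also $\tr T_0\ge\|E\|^2$, and $S\succeq Z^2$ implies $\langle S,S-Z^2\rangle\ge\|S-Z^2\|^2$. By \eqref{eq:ident}, the follower's objective at any feasible point is at least
\[
4h-96t^2+96(u-t)^2+24\|S-Z^2\|^2.
\]
Let $\hat\xi$ be the curve of Lemma~\ref{lem:chain} with all $\sigma_\nu=4$. For small $t$, take $u=t$ and $S=Z(\hat\xi(t))^2$, which is consistent with $\xi=\hat\xi(t)$. Take also $T_0=E^\top E$, $R_i=M_i^2$, and $T_i=M_i^3$. Since $M_i\succ0$ for small $t$, this point $y(t)$ is feasible, and its value is $4h-96t^2$. Thus it is optimal, and every optimal point has $u=t$ and $S=Z^2$. If an optimal point also has $S_N=0$, then Lemma~\ref{lem:chain}(i) gives $\xi=0$ and hence $t=0$. So every solution of \eqref{eq:kkt} with small $|t|$ has $t=0$. On the other hand, $y(t)$ has $S_N=O(|t|^{2^N})$.

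By strict feasibility, $y(t)$ has a multiplier $\Omega(t)\preceq0$. These multipliers are bounded for small $t$, because a strictly feasible $\hat y$ satisfies $\langle-\Omega(t),\mathcal S(\hat y)\rangle=\langle g_0+tg_1,\hat y-y(t)\rangle$. Along some sequence $t_k\downarrow0$, the triples $(t_k,y(t_k),\Omega(t_k))$ therefore converge to a solution $\bar x$ of \eqref{eq:kkt}. Projecting them onto $\mathcal A$ moves them by $O(t_k^{2^N})$. The projected points have residual $O(t_k^{2^N})$, while their distance to $\Fe$ is at least $t_k/2$ for large $k$.
\end{proof}

\subsection{Rank Constraints}

Let $\mathcal R$ be either the set of matrices in $\Sy^m_+$ of rank at most $r$, or the set of matrices in $\R^{m\times m}$ of rank at most $r$. For a system $X(x)\in\mathcal R$ with $X$ affine, define $\ell(\bar x)$ as in Definition~\ref{def:exp}, with $(X,\mathcal R)$ in place of $(F,\W)$.

\begin{theorem}\label{thm:rank}
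Every such system satisfies $\ell(\bar x)\le2^{2c_1rm}$ at each feasible point. If $m\ge3$ and $1\le r\le m/2$, there is a system with $\ell(\bar x)\ge2^{rm/24}$.
\end{theorem}

\begin{proof}
Let $x^k\to\bar x$. By the singular value decomposition, a point of $\mathcal R$ nearest to $X(x^k)$ has the form $E_{1,k}E_{2,k}^\top$ with bounded factors in $\R^{m\times r}$. In the semidefinite case we use a single factor $E_1=E_2$. On a subsequence the factors converge. Apply Theorem~\ref{thm:loj}, with $h=2rm$, $M=0$, and $w=0$, to $\|X(x)-E_1E_2^\top\|^2$ around the limit. The upper bound follows as in the proof of Theorem~\ref{thm:main}(i).

For the lower bound, put $a=b=\max\{1,\lfloor r/2\rfloor\}$ and $p=\lfloor(m-r)/(2a)\rfloor$. Then $2a-1\le r$, $a\ge r/3$, and $p\ge\max\{1,m/(8a)\}$. Take $p$ copies $A^{(j)},B^{(j)}$ of \eqref{eq:AB} in consecutive disjoint groups of variables. Their products together form a triangular mapping $q$ in $N=pa^2\ge rm/24$ variables. Stack the matrices $A^{(j)}$ and $(B^{(j)})^\top$, and pad with zeros to obtain $E\in\R^{(m-r)\times r}$. The values $q_\nu(\xi)$ occupy distinct positions above the diagonal of $EE^\top$. Let $Z$ be symmetric, with $\xi_{\nu+1}$ in the position of $q_\nu$ and free variables elsewhere. The matrix
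\[
X=\begin{pmatrix}I_r&E^\top\\E&Z\end{pmatrix}
\]
belongs to $\mathcal R$ exactly when $Z=EE^\top$. By Lemma~\ref{lem:chain}, this forces $\xi=0$. Taking $\xi=\hat\xi(t)$ and copying the free entries from $EE^\top$ gives a curve through the origin with residual $O(|t|^{2^N})$ and distance at least $|t|$ from the feasible set.
\end{proof}

\subsection{Number of Components and Complexity}

In the vector case, feasibility can be decided by examining $2^m$ polyhedra. In the matrix case, counts of complex solutions are provided by the algebraic degree of semidefinite programming~\cite{nrs}. The following result concerns real solutions that also satisfy the cone constraints. Recall that the exponential time hypothesis (ETH) excludes algorithms for 3-SAT whose running time is subexponential in the number of variables. By the sparsification lemma~\cite{ipz} and the standard reduction~\cite[Section~34.5.5]{clrs}, it implies that Subset Sum with $N$ integers and input length $L$ cannot be solved in time $2^{o(N)}L^{O(1)}$.

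\begin{theorem}\label{thm:global}
Let $G,H$ be affine of order $m$.
\begin{enumerate}[(i)]
\item The set $\Fe$ has at most $3^{m(m+1)}$ connected components. For $m=4a-1$, it can consist of exactly $2^{a^2}$ points.
\item For rational data of length $L$, one can decide whether $\Fe\ne\emptyset$ in time $2^{O(m^2)}L^{O(1)}$. Under ETH, this cannot be done in time $2^{o(m^2)}L^{O(1)}$.
\item Both assertions in (ii) also hold for deciding whether $0$ is a local minimizer of \eqref{P} when $f,G,H$ are linear.
\end{enumerate}
\end{theorem}

\begin{proof}
The set $\Fe$ is homeomorphic to the product of $\W\cap F(\R^n)$ with a vector space. This intersection is a continuous image of
\[
\{(E_1,E_2)\in\Sy^m\times\Sy^m:E_1E_2=0,\ (E_1^2,-E_2^2)\in F(\R^n)\},
\]
which is defined by quadratic equations in $d=m(m+1)$ variables. Such a set has at most $2\cdot3^{d-1}$ components~\cite{milnor}. It is the zero set of one quartic, and its emptiness can be decided in time $2^{O(d)}L^{O(1)}$~\cite[Chapter~13]{bpr}. This proves the upper bounds in (i) and (ii). In (iii), $\Fe$ is a cone, so the origin fails to be a local minimizer exactly when $\Fe$ meets the affine set $\{f=-1\}$. The upper bound in (iii) follows.

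For the lower bounds we use Strassen's quadratic weights~\cite{strassen}. Take Example~\ref{ex:main} with $\beta=\emptyset$, $b=r=a$, and $s=3a-1$. For a rational $0<\epsilon\le1/20$, replace $A,B,C$ by
\[
A_{ij}=\epsilon^{(j-i)^2-j^2}\xi_{i,j-i},\qquad B_{jl}=\epsilon^{(j-l)^2}\xi_{j-l,l},\qquad C_{il}=\epsilon^{-2il}.
\]
Since $(j-i)^2-j^2+(j-l)^2=(j-i-l)^2-2il$, the equation $AB=C$ reads
\begin{equation}\label{eq:cube}
\xi_{il}^2+e_{il}(\xi)=1,\qquad e_{il}(\xi):=\sum_{d\ne0}\epsilon^{d^2}\xi_{i,l+d}\,\xi_{i+d,l}.
\end{equation}
We have $|e_{il}(\xi)|\le3\epsilon\|\xi\|_\infty^2$, so every solution lies in the box $[-2,2]^N$, where $N=a^2$. On this box, $|e_{il}|\le12\epsilon\le3/5$, and $e_{il}$ is $12\epsilon$-Lipschitz in the maximum norm. For each $\sigma\in\{\pm1\}^N$, the mapping $\xi\mapsto(\sigma_\nu\sqrt{1-e_\nu(\xi)})_\nu$ is therefore a contraction of the box into itself. Hence \eqref{eq:cube} has exactly one solution $\xi^\sigma$ with each sign pattern $\sigma$, and no others. Moreover $\|\xi^\sigma-\sigma\|_\infty\le12\epsilon$.

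Splitting $B$ into its diagonals gives $\|B\|_2\le2\sum_{i\ge1}\epsilon^{i^2}<1$ on the box, so $Q\succ0$ there. By Lemma~\ref{lem:block}, every feasible point satisfies \eqref{eq:cube}, and each $\xi^\sigma$ extends to exactly one feasible point. This proves (i).

Now take a Subset Sum instance with nonnegative integer weights $w_\nu$, not all zero, and integer target $w_0$. Add zero weights so that their number is the next square $N=a^2$. Put
\[
\epsilon:=\Big(20\sum_{\nu=1}^Nw_\nu\Big)^{-1},\qquad\varphi(\xi):=\sum_{\nu=1}^Nw_\nu\frac{1+\xi_\nu}2-w_0.
\]
The number $\varphi(\sigma)$ is an integer, and $|\varphi(\xi^\sigma)-\varphi(\sigma)|\le3/10$. Append the block $\diag(\frac12-\varphi,\frac12+\varphi)$ to $G$ and a zero block to $H$. The new system is feasible exactly when the Subset Sum instance is solvable. It has order $4a+1=O(\sqrt N)$ and can be written down in polynomial time. This proves (ii).

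Finally, multiply the constant terms of $G$ and $H$ by a new variable $\omega$, and take $f=-\omega$. Since $\W$ is a cone, the origin is a local minimizer exactly when the previous system is infeasible. This proves (iii).
\end{proof}

\section{Conclusions}\label{sec:concl}

For affine semidefinite complementarity systems, the logarithm of the worst error bound exponent is proportional to $\kappa$, the size of the block that the tightened problem sets to zero in both matrices. The same quantity governs the worst rate at which the slack augmented Lagrangian method, with the limiting normal test, approaches the feasible set at a strictly complementary point. In its number of components and, under ETH, in its complexity, one constraint of order $m$ behaves like $\Theta(m^2)$ scalar complementary pairs.

These are worst-case statements, and our upper and lower bounds have different constants in the exponent. It remains open whether the logarithm of the worst exponent in order $m$, divided by $m^2$, has a limit. It would also be useful to find verifiable conditions, weaker than monotonicity, under which the exponent stays at $2^{O(m)}$. Theorem~\ref{thm:bilevel} shows that a convex, strictly feasible lower level and a single leader variable are not enough.

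\appendix
\section{Proof of the {\L}ojasiewicz Inequality for Partially Linear Systems}\label{app}

We prove Theorem~\ref{thm:loj} using three standard facts.
\begin{enumerate}[(F1)]
\item If $\Phi\ge0$ is a polynomial with $\Phi(0)=0$, then $\|\nabla\Phi\|\ge c\,\Phi^{\theta}$ near $0$ for some $c>0$ and $\theta\in(0,1)$~\cite{loj}.
\item A subset of $\R^2$ defined by a formula with one block of $j\ge1$ existential variables and polynomials of degree at most $\delta\ge2$ also has a quantifier-free description by polynomials of degree $\delta^{O(j)}$. The implied constant is absolute~\cite[Theorem~14.16]{bpr}.
\item A positive semialgebraic function $\psi$ on $(0,s_0)$ satisfies $\psi(s)=cs^\vartheta(1+o(1))$ as $s\downarrow0$, with $c>0$ and $\vartheta$ rational. This is the leading term of its Puiseux expansion~\cite[Chapter~3]{bpr}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:loj}]
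An invertible linear change of $y$ affects only the implied constants. Hence we may assume that $\Pi:=L^\top L$ is an orthogonal projector. If $h=0$, then $\Phi=\|\Pi y\|^2$ and both estimates hold with $\ell=1$. Assume that $h\ge1$.

\medskip\noindent(i) \emph{Reduction to $O(h)$ directions.}
Put $e:=M(u)y-w(u)\in\R^h$. Then
\begin{align*}
\tfrac12\nabla_y\Phi&=\Pi y-L^\top v(u)+M(u)^\top e,\\
\tfrac12\partial_{u_i}\Phi&=-\langle\partial_iv(u),Ly-v(u)\rangle+\langle e,\partial_iM(u)y-\partial_iw(u)\rangle.
\end{align*}
Let $b_1(u,e),\dots,b_{6h+2}(u,e)$ list the $h$ columns of $M(u)^\top$, the vectors
\[
L^\top v(u),\qquad L^\top\partial_iv(u),\qquad\partial_iM(u)^\top e\qquad(i=1,\dots,h),
\]
and the images of all these vectors under $\Pi$. They are polynomials of degree at most $6$ in $(u,e)$. Their span $\mathcal E(u,e)$ is invariant under $\Pi$, and so is its orthogonal complement.

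Write $y=y'+y''$ with $y'\in\mathcal E(u,e)$ and $y''\perp\mathcal E(u,e)$. Since $M(u)y''=0$, the points $(u,y)$ and $(u,y')$ have the same vector $e$. The formulas above show that they also have the same $\nabla_u\Phi$, that $\nabla_y\Phi(u,y')\in\mathcal E(u,e)$, and that $\nabla_y\Phi(u,y)=\nabla_y\Phi(u,y')+2\Pi y''$. In addition, $\langle Ly'-v(u),Ly''\rangle=\langle\Pi y'-L^\top v(u),y''\rangle=0$. Therefore
\begin{equation}\label{eq:split}
\Phi(u,y)=\Phi(u,y')+\|\Pi y''\|^2,\qquad\|\nabla\Phi(u,y)\|^2=\|\nabla\Phi(u,y')\|^2+4\|\Pi y''\|^2.
\end{equation}
The point $(u,y')$ has norm at most $\|(u,y)\|$, and it belongs to
\[
\Sigma:=\{(u,y):y\in\mathcal E(u,M(u)y-w(u))\}.
\]

\medskip\noindent(ii) \emph{A planar set of controlled degree.}
Choose $\epsilon>0$ so that (F1) holds on the closed ball of radius $\epsilon$, and define
\[
\mathcal P:=\{(\Phi(z),\|\nabla\Phi(z)\|^2):z\in\Sigma,\ \|z\|\le\epsilon\}\subset\R^2.
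\]
A pair $(s,t)$ belongs to $\mathcal P$ exactly when there is $(u,e,\lambda)\in\R^{8h+2}$ such that, after substituting $y=\sum_j\lambda_jb_j(u,e)$,
\[
e=M(u)y-w(u),\qquad\|u\|^2+\|y\|^2\le\epsilon^2,\qquad s=\Phi(u,y),\qquad t=\|\nabla\Phi(u,y)\|^2.
\]
The degrees in this formula are bounded by an absolute constant. By (F2), there is an absolute constant $c_1$ such that $\mathcal P$ is described by sign conditions on finitely many nonzero polynomials of degree at most $\ell=2^{c_1h}$.

\medskip\noindent(iii) \emph{The gradient estimate.}
We first show that
\begin{equation}\label{eq:onSigma}
\|\nabla\Phi(z)\|^2\ge c\,\Phi(z)^{2-1/\ell}\qquad\text{for $z\in\Sigma$ near $0$.}
\end{equation}
The projection of $\mathcal P$ onto the first axis is semialgebraic, so it either misses or contains an interval $(0,s_0)$. In the first case $\Phi=0$ on $\Sigma$ near $0$, and \eqref{eq:onSigma} holds.

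In the second case, put $\psi(s):=\inf\{t:(s,t)\in\mathcal P\}$. By (F1), $\psi(s)\ge c^2s^{2\theta}$. By (F3), $\psi$ has a leading exponent $\vartheta\le2\theta<2$. Each point $(s,\psi(s))$ lies on the boundary of $\mathcal P$, so one of the describing polynomials vanishes there. After decreasing $s_0$, the same polynomial vanishes for all $s\in(0,s_0)$. Its terms of lowest order in $s$ must cancel. Thus it has two distinct monomials $s^it^j$ and $s^{i'}t^{j'}$ with $i+j\vartheta=i'+j'\vartheta$. Here $j\ne j'$, so $\vartheta$ is a fraction with denominator at most $\ell$. Since $\vartheta<2$, we get $\vartheta\le2-1/\ell$, which proves \eqref{eq:onSigma}.

Now let $(u,y)$ be any point near $0$. Put $s:=\Phi(u,y')$ and $s':=\|\Pi y''\|^2\le1$. Since $1\le2-1/\ell\le2$, relations \eqref{eq:split} and \eqref{eq:onSigma} give, with $c\le4$,
\[
\|\nabla\Phi(u,y)\|^2\ge c\,s^{2-1/\ell}+4s'\ge\tfrac c2\,(s+s')^{2-1/\ell}=\tfrac c2\,\Phi(u,y)^{2-1/\ell}.
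\]

\medskip\noindent(iv) \emph{The distance estimate.}
This is {\L}ojasiewicz's length argument. Along a trajectory of $\dot z=-\nabla\Phi(z)$, as long as $\Phi>0$ and the gradient estimate applies,
\[
-\frac{d}{dt}\Phi^{1/(2\ell)}=\frac1{2\ell}\,\Phi^{1/(2\ell)-1}\|\nabla\Phi\|^2\ge c\,\|\dot z\|.
\]
A trajectory starting at a point $z$ sufficiently close to $0$ therefore has length $O(\Phi(z)^{1/(2\ell)})$ and stays in the neighborhood where the estimate holds. It converges to a critical point, which is a zero of $\Phi$ by the gradient estimate.
\end{proof}

\end{document}
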